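# An Inertial Tseng Method for a Variational Inequality and a Monotone Inclusion That May Have No Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Husain et al. proved that an inertial Tseng method converges strongly to a common solution of a variational inequality and a monotone inclusion, provided that one exists. We weaken this proviso. Suppose that the single-valued operators are monotone and Lipschitz continuous and that each problem is solvable on its own. Let $d$ be the distance between the two solution sets, and let $\underline d\le d$ be the limit of the distances between the sets of approximate solutions. For a prescribed $\kappa\ge1$, we construct an inertial Tseng method that converges strongly to a pair of solutions at distance at most $\kappa d$ in each of three cases: a common solution exists; $d<\kappa\underline d$; or $d$ is attained and a local Hölder error bound holds. The method need not know which case occurs. In the first case, both components tend to the point found by Husain et al. If the feasible set is bounded and $\kappa>1$, solvability of the inclusion is sufficient. We also prove that, already in $\mathbb R^3$, no deterministic oracle method achieves this conclusion for all problems with $d\le\kappa\underline d$, or achieves it with $\kappa=1$ for all problems with a compact feasible set and a solvable inclusion.

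**Keywords:** variational inequality problem; monotone inclusion problem; best approximation pair; strong convergence; Tseng method

**MSC:** 47H05; 47J22; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal D\subset\mathcal H$ is nonempty, closed and convex.

The variational inequality problem, which goes back to Hartman and Stampacchia [1], reads

$$\text{find } p\in\mathcal D \text{ such that } \langle \mathcal Tp,q-p\rangle\ge0\quad\forall q\in\mathcal D. \tag{1}$$

For $\mathcal P:\mathcal H\to\mathcal H$ and $\mathcal Q:\mathcal H\to2^{\mathcal H}$, the monotone inclusion problem reads

$$\text{find } p\in\mathcal H \text{ such that } 0\in(\mathcal P+\mathcal Q)p. \tag{2}$$

We write $\mathrm{VI}(\mathcal D,\mathcal T)$ and $\Gamma$ for the two solution sets, and $\mathcal J$ for their intersection.

In 2000, Tseng [2] solved (2), for monotone Lipschitz $\mathcal P$ and maximal monotone $\mathcal Q$, by adding a second forward step to the forward–backward method. His iterates converge weakly. In 2018, Gibali and Thong [3] obtained strong convergence with self-adaptive step sizes by means of Moudafi's viscosity technique [4]. Tan and Cho [5] added an inertial term of the kind studied by Alvarez and Attouch [6].

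In 2022, Husain et al. [7] treated (1) and (2) together by the scheme

$$\begin{cases}w_m=v_m+\theta_m(v_m-v_{m-1}),\\ z_m=P_{\mathcal D}(I-\lambda_m\mathcal T)w_m,\\ y_m=(I+\lambda_m\mathcal Q)^{-1}(I-\lambda_m\mathcal P)z_m,\\ v_{m+1}=\xi_m\psi(v_m)+(1-\xi_m)\big(y_m-\lambda_m(\mathcal Py_m-\mathcal Pz_m)\big),\end{cases} \tag{3}$$

where $\mathcal T$ is $\gamma$-inverse strongly monotone, $\psi$ is a contraction and $\lambda_m$ is self-adaptive. They assume that $\xi_m\to0$, $\sum\xi_m=\infty$, $\theta_m\|v_m-v_{m-1}\|=o(\xi_m)$ and $0<\liminf\lambda_m\le\limsup\lambda_m<2\gamma$. Their Theorem 1 states that if $\mathcal J\neq\emptyset$, then $v_m$ converges strongly to the point $g^*=P_{\mathcal J}\psi(g^*)$.

The assumptions on the operators can be relaxed. See [8] for common solutions without inverse strong monotonicity, and [9,10] for line searches that dispense with Lipschitz continuity. These results, too, concern problems that have a solution. Yet $\mathcal J\ne\emptyset$ is difficult to verify, and an arbitrarily small change of the data can destroy it. When it fails, (3) may converge to a point that solves neither problem (Example 1). Alternating resolvents likewise solve a regularized problem in that situation [11].

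We therefore put

$$d=\inf\{\|a-b\|:a\in\mathrm{VI}(\mathcal D,\mathcal T),\ b\in\Gamma\}$$

and, for a given $\kappa\ge1$, study the following problem:

$$\text{find } a\in\mathrm{VI}(\mathcal D,\mathcal T)\text{ and } b\in\Gamma\text{ such that }\|a-b\|\le\kappa d. \tag{4}$$

We call such a pair *$\kappa$-optimal*, and a *best pair* if $\kappa=1$. When $\mathcal J\neq\emptyset$, problem (4) is exactly the problem of [7], for every $\kappa$.

Best pairs of two convex sets can be found by classical methods if one can project onto both sets [12,13]. Here these projections are not available. The closest work known to us concerns sets given as finite intersections. Aharoni, Censor and Jiang [14] treat finite-dimensional polyhedra, and the conditions of Censor, Mansour and Reem [15] cover compact, strictly convex sets in Euclidean space. Problem (4) is also related to hierarchical problems, for which convergence of the iterates is usually derived from strong monotonicity at the upper level [16] or from a growth or summability condition at the lower level [17–19].

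Theorem 1 gives one strongly convergent method for (4) under any of three alternative hypotheses. The first is $\mathcal J\ne\emptyset$. The second is the inequality $d<\kappa\underline d$, with $\underline d$ defined in (6). It requires no error bound, compactness or uniqueness. The third is the existence of a best pair together with a local Hölder error bound of unknown exponent. Theorem 2 shows that no deterministic method can allow equality in the second hypothesis or, when $\kappa=1$, omit the error bound in the third.

Several ingredients are borrowed. The product space is Pierra's [20], and the step-size rule is that of [3]. With a fixed coupling weight our scheme is of hybrid steepest descent type [16]. The auxiliary sequence is a slowly regularized iteration as in [17,21], and error bounds are used to separate scales in [17,18]. Theorem 2 combines a resisting oracle [22] with a diagonal argument of the kind used for the solvability complexity index [23]. A finite-time obstruction for bilevel minimization appears in [24], whereas Theorem 2 excludes convergence at any speed. To our knowledge, the rule that adapts the coupling and the threshold $d<\kappa\underline d$ are new.

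## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. For a closed convex set $U$, we denote the metric projection by $P_U$ and the normal cone by $N_U$. The resolvent of $\mathcal Q$ is $J^{\mathcal Q}_\lambda=(I+\lambda\mathcal Q)^{-1}$. The letter $C$ stands for constants that do not depend on the running index.

**Lemma 1** ([25]). *Let $M$ be a maximal monotone operator on a real Hilbert space.*

1. *The set $M^{-1}(0)$ is closed and convex. If $r_j\in My_j$, $r_j\to0$ and $y_j\rightharpoonup x$, then $0\in Mx$.*
2. *The sum of $M$ and an everywhere defined monotone Lipschitz mapping is maximal monotone. So is $M+N_U$ if $U$ is closed and convex and its interior meets the domain of $M$.*
3. *If the domain of $M$ is bounded, then $M$ is surjective.*
4. *$M^{-1}$ is locally bounded at every interior point of the range of $M$.*

**Lemma 2** ([26]). *Suppose that $a_m\ge0$ and $a_{m+1}\le(1-t_m)a_m+t_mb_m$ for all large $m$, where $t_m\in(0,1)$, $\sum t_m=\infty$ and $\limsup b_m\le0$. Then $a_m\to0$.*

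Let $\mathcal T,\mathcal P:\mathcal H\to\mathcal H$ be monotone and $\mathcal L$-Lipschitz continuous, let $\mathcal Q$ be maximal monotone, and let $\psi:\mathcal H\to\mathcal H$ be $\tau$-Lipschitz with $\tau\in[0,1)$. For $x=(x',x'')$ in the Hilbert space $\mathcal X=\mathcal H\times\mathcal H$, define

$$\mathcal Bx=(\mathcal Tx',\mathcal Px''),\qquad \mathcal Ax=\mathcal Bx+N_{\mathcal D}(x')\times\mathcal Qx'',\qquad \Psi x=(\psi(x'),\psi(x'')),$$

$$\Delta x=x'-x'',\qquad Kx=(\Delta x,-\Delta x).$$

Then $\langle Kx,y\rangle=\langle\Delta x,\Delta y\rangle$ and $\|Kx\|^2=2\|\Delta x\|^2\le4\|x\|^2$. The operator $\mathcal A$ is maximal monotone, and

$$\mathcal Z:=\mathcal A^{-1}(0)=\mathrm{VI}(\mathcal D,\mathcal T)\times\Gamma .$$

Assume that $\mathcal Z\neq\emptyset$. The set $\mathcal Z_*$ of best pairs consists of the minimizers of $\frac12\|\Delta x\|^2$ over $\mathcal Z$. It is closed, convex and possibly empty. The mapping $\Delta$ is constant on $\mathcal Z_*$, because the convex set $\Delta\mathcal Z$ has at most one element of least norm. The optimality condition is

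$$\langle Kz,x-z\rangle\ge0\qquad(z\in\mathcal Z_*,\ x\in\mathcal Z). \tag{5}$$

If $\mathcal Z_*\ne\emptyset$, we denote by $z^*$ the fixed point of the contraction $P_{\mathcal Z_*}\Psi$. If $\mathcal J\ne\emptyset$, then $\mathcal Z_*=\{(p,p):p\in\mathcal J\}$ and $z^*=(g^*,g^*)$.

The *relaxed distance* between (1) and (2) is

$$\underline d=\lim_{\eta\downarrow0}\ \inf\{\|\Delta y\|:\ r\in\mathcal Ay,\ \|r\|\le\eta\}. \tag{6}$$

Clearly $0\le\underline d\le d$. The difference $d-\underline d$ is analogous to the duality gap in the perturbation theory of convex programs [27].

For a fixed $\mu\in(0,1)$, we abbreviate one self-adaptive Tseng step in $\mathcal X$ by $(y,s,\lambda^+)=\mathsf S(w,\lambda)$, where

$$y=\big(P_{\mathcal D}(w'-\lambda\mathcal Tw'),\ J^{\mathcal Q}_\lambda(w''-\lambda\mathcal Pw'')\big),\qquad s=y-\lambda(\mathcal By-\mathcal Bw),$$

$$\lambda^+=\begin{cases}\min\Big\{\lambda,\dfrac{\mu\|w-y\|}{\|\mathcal Bw-\mathcal By\|}\Big\}&\text{if }\mathcal Bw\ne\mathcal By,\\ \lambda&\text{otherwise.}\end{cases}$$

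The next estimate is standard [2,3]. We prove it because we need a term that is usually discarded.

**Lemma 3.** *Let $\{w_m\}\subset\mathcal X$ be arbitrary, let $\lambda_1>0$, and let $(y_m,s_m,\lambda_{m+1})=\mathsf S(w_m,\lambda_m)$. Put*

$$\delta_m=\|w_m-y_m\|,\qquad r_m=(w_m-s_m)/\lambda_m,\qquad c_0=(1-\mu^2)/2.$$

*Then $\lambda_m\downarrow\lambda_\infty>0$, $r_m\in\mathcal Ay_m$ and $\|s_m-y_m\|+\|r_m\|\le C\delta_m$. For all large $m$ we have $\|s_m-y_m\|^2\le(1-c_0)\delta_m^2$ and, for every $z\in\mathcal X$,*

$$\|s_m-z\|^2\le\|w_m-z\|^2-W_m(z),\qquad W_m(z):=c_0\delta_m^2+2\lambda_m\langle r_m,y_m-z\rangle. \tag{7}$$

*If $z\in\mathcal Z$, then $\langle r_m,y_m-z\rangle\ge0$.*

**Proof.** The step sizes are nonincreasing and at least $\min\{\lambda_1,\mu/\mathcal L\}$. By the definition of $y_m$,

$$r_m=(w_m-y_m)/\lambda_m-\mathcal Bw_m+\mathcal By_m\in\mathcal Ay_m.$$

Moreover, $\|s_m-y_m\|\le\mu(\lambda_m/\lambda_{m+1})\delta_m$ and $\lambda_m/\lambda_{m+1}\to1$. This gives the bounds on $s_m-y_m$ and $r_m$. Inequality (7) follows from the identity

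$$\|w_m-z\|^2-\|s_m-z\|^2=\delta_m^2-\|s_m-y_m\|^2+2\langle w_m-s_m,y_m-z\rangle .$$

The last assertion is the monotonicity of $\mathcal A$. ∎

## 3. Main Result

The method carries a main pair $v_m$ and a reference pair $\hat v_m$. Each takes a Tseng step, after which its two components are moved slightly towards each other. The reference pair has no viscosity term and need not converge. Its only purpose is to estimate how close the two components can be brought. The coupling is strengthened whenever the main pair does worse than this estimate, on average, by more than the factor $\kappa$.

**Theorem 1.** *Let $\mathcal T,\mathcal P:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, let $\mathcal Q$ be maximal monotone, and let $\psi$ be $\tau$-Lipschitz with $\tau\in[0,1)$. Assume that $\mathrm{VI}(\mathcal D,\mathcal T)\neq\emptyset$ and $\Gamma\ne\emptyset$. Choose $\kappa\ge1$, $\mu\in(0,1)$, $\lambda_1,\hat\lambda_1>0$ and $v_0,v_1,\hat v_1\in\mathcal X$, and set $\sigma_1=1$. For $m\ge1$, let*

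$$\begin{cases}\beta_m=\min\{\sigma_m\xi_m,\ (1+|\ln\xi_m|)\xi_m,\ 1/4\},\\ w_m=v_m+\theta_m(v_m-v_{m-1}),\\ (y_m,s_m,\lambda_{m+1})=\mathsf S(w_m,\lambda_m),\\ v_{m+1}=\xi_m\Psi v_m+(1-\xi_m)(s_m-\beta_mKs_m),\\ (\hat y_m,\hat s_m,\hat\lambda_{m+1})=\mathsf S(\hat v_m,\hat\lambda_m),\\ \hat v_{m+1}=\hat s_m-\beta_mK\hat s_m.\end{cases} \tag{8}$$

*With $G_m=\sum_{k\le m}\beta_k\|\Delta s_k\|^2$ and $\hat G_m=\sum_{k\le m}\beta_k\|\Delta\hat s_k\|^2$, put*

$$\sigma_{m+1}=\begin{cases}\sigma_m+1&\text{if }G_m>\kappa^2\hat G_m,\\ \sigma_m&\text{otherwise.}\end{cases} \tag{9}$$

*Here $\xi_m\in(0,1)$ and $\theta_m\ge0$ satisfy*

- (i) *$\xi_m\to0$ and $\sum\xi_m=\infty$;*
- (ii) *$\varepsilon_m:=\theta_m\|v_m-v_{m-1}\|/\xi_m\to0$.*

*Suppose that at least one of the following holds:*

- (H1) *$\mathcal J\ne\emptyset$;*
- (H2) *$d<\kappa\underline d$;*
- (H3) *$\mathcal Z_*\ne\emptyset$, and there are $C_0,\nu,\rho>0$ such that $\operatorname{dist}(y,\mathcal Z)\le C_0\|r\|^\nu$ whenever $r\in\mathcal Ay$, $\|y-z^*\|\le\rho$ and $\|r\|\le\rho$.*

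*Then $\{v_m\}$ converges strongly to a $\kappa$-optimal pair. Under* (H1) *the limit is $(g^*,g^*)$, where $g^*=P_{\mathcal J}\psi(g^*)$. Under* (H3) *with $\kappa=1$ the limit is the best pair $z^*$.*

**Remark 1.** Conditions (i) and (ii) are those imposed on $\xi_m$ and $\theta_m$ in [7]. All data admitted there satisfy (H1). Indeed, a $\gamma$-inverse strongly monotone $\mathcal T$ on $\mathcal D$ extends to such a mapping on $\mathcal H$, by Kirszbraun's theorem applied to $I-2\gamma\mathcal T$, and is then monotone and Lipschitz. Thus (8) reaches the same point as (3), with no restriction involving $\gamma$. The price is a higher cost per iteration: four evaluations each of $\mathcal T$ and $\mathcal P$, two projections and two resolvents.

Three lemmas precede the proof. Put $\Lambda_m=\sum_{k\le m}\beta_k$. Since $\xi_m/4\le\beta_m\le(1+|\ln\xi_m|)\xi_m$, we have $\beta_m\to0$ and $\Lambda_m\to\infty$. We shall use the elementary fact that

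$$c_k\ge0,\quad \sum_{k\le m}c_k=O(\Lambda_m),\quad t_k\to0\quad\Longrightarrow\quad\sum_{k\le m}t_kc_k=o(\Lambda_m). \tag{10}$$

**Lemma 4.** *The reference sequence satisfies*

$$\underline d^{\,2}\le\liminf_{m\to\infty}\frac{\hat G_m}{\Lambda_m}\le\limsup_{m\to\infty}\frac{\hat G_m}{\Lambda_m}\le d^2 .$$

**Proof.** For $s,z\in\mathcal X$ and $\beta\geq 0$,

$$\begin{aligned}\|s-\beta Ks-z\|^2&=\|s-z\|^2-2\beta\langle\Delta s,\Delta s-\Delta z\rangle+2\beta^2\|\Delta s\|^2\\&\le\|s-z\|^2-\beta(1-2\beta)\|\Delta s\|^2+\beta\|\Delta z\|^2 .\end{aligned} \tag{11}$$

Fix $z\in\mathcal Z$ and put $\hat\delta_k=\|\hat v_k-\hat y_k\|$. Apply (7) and (11) to the reference sequence and sum. This yields

$$c_0\sum_{k\le m}\hat\delta_k^2+\sum_{k\le m}\beta_k(1-2\beta_k)\|\Delta\hat s_k\|^2\le C+\Lambda_m\|\Delta z\|^2 . \tag{12}$$

As $\beta_k\le1/4$, we get $\hat G_m=O(\Lambda_m)$. By (10) and (12), $\limsup\hat G_m/\Lambda_m\le\|\Delta z\|^2$. Taking the infimum over $z\in\mathcal Z$ gives the upper bound.

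The lower bound is trivial if $\underline d=0$, so let $0<t<\underline d$. By (6) and Lemma 3, there is $\eta>0$ such that $\hat\delta_k\le\eta$ implies $\|\Delta\hat s_k\|\ge t$. Hence

$$\hat G_m\ge t^2\Big(\Lambda_m-\eta^{-2}\sum_{k\le m}\beta_k\hat\delta_k^2\Big).$$

The last sum is $o(\Lambda_m)$ by (10) and (12). Now let $t\uparrow\underline d$. ∎

**Lemma 5.** *Let $z\in\mathcal Z$, $a_m=\|v_m-z\|^2$ and $\omega=(1-\tau)/2$. For all large $m$,*

$$a_{m+1}\le(1-\omega\xi_m)a_m+\xi_mb_m,\qquad b_m=R_m+2\varepsilon_m-\frac{1-\xi_m}{\xi_m}E_m, \tag{13}$$

*where*

$$R_m=\min\Big\{\frac{\|\Psi z-z\|^2}{1-\tau},\ 2\langle\Psi z-z,v_{m+1}-z\rangle\Big\},$$

$$E_m=W_m(z)+2\beta_m\langle\Delta s_m,\Delta s_m-\Delta z\rangle-2\beta_m^2\|\Delta s_m\|^2 .$$

*Moreover,*

$$E_m\ge\beta_m(1-2\beta_m)\|\Delta s_m\|^2-\beta_m\|\Delta z\|^2 . \tag{14}$$

**Proof.** Put $u_m=s_m-\beta_mKs_m$. We first show that

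$$a_{m+1}\le\tau\xi_ma_m+(1-\xi_m)\|u_m-z\|^2+\xi_mR_m . \tag{15}$$

For the first entry of the minimum defining $R_m$, use the convexity of $\|\cdot\|^2$ and

$$\|\Psi v_m-z\|^2\le\big(\tau\sqrt{a_m}+\|\Psi z-z\|\big)^2\le\tau a_m+\frac{\|\Psi z-z\|^2}{1-\tau}.$$

For the second entry, apply $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with

$$p=\xi_m(\Psi v_m-\Psi z)+(1-\xi_m)(u_m-z),\qquad q=\xi_m(\Psi z-z),$$

and bound $\|p\|^2$ by convexity. This proves (15).

For large $m$ we have $\varepsilon_m\le\omega$, and (7) and (11) give

$$\|u_m-z\|^2\le(\sqrt{a_m}+\varepsilon_m\xi_m)^2-E_m\le(1+\varepsilon_m\xi_m)a_m+2\varepsilon_m\xi_m-E_m .$$

Substitution in (15) gives (13). Inequality (14) follows from $W_m(z)\ge0$ and the estimate in (11). ∎

The next lemma turns the local bound in (H3) into a global inequality. It is needed because the iterates are not known in advance to be bounded.

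**Lemma 6.** *Assume* (H3) *and put $h=Kz^*$. There are $C_1,t_0>0$ such that, for all $t\in(0,t_0]$ and all $y,r$ with $r\in\mathcal Ay$,*

$$-\langle h,y-z^*\rangle\le\frac{\langle r,y-z^*\rangle+\rho\|r\|}{t}+C_1t^\nu\big(1+\|y-z^*\|\big).$$

**Proof.** Let $U$ be the closed ball with center $z^*$ and radius $\rho$. By Lemma 1, $\mathcal A+N_U$ is surjective. Hence there are $z_t\in U$ and $q_t\in N_U(z_t)$ such that

$$-t(h+q_t)\in\mathcal Az_t.$$

Since $U$ is a ball, $\langle q_t,z_t-z^*\rangle=\rho\|q_t\|$. Monotonicity and $0\in\mathcal Az^*$ give

$$\rho\|q_t\|\le-\langle h,z_t-z^*\rangle\le\rho\|h\| .$$

Thus $\|t(h+q_t)\|\le2t\|h\|\le\rho$ for small $t$. By (5) and (H3),

$$\rho\|q_t\|\le-\langle h,z_t-z^*\rangle\le\|h\|\operatorname{dist}(z_t,\mathcal Z)\le Ct^\nu, \tag{16}$$

with $C$ independent of $t$. If $r\in\mathcal Ay$, then $\langle r+t(h+q_t),y-z_t\rangle\ge0$, so

$$-\langle h,y-z_t\rangle\le\frac{\langle r,y-z^*\rangle+\rho\|r\|}{t}+\|q_t\|\big(\|y-z^*\|+\rho\big).$$

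Add $-\langle h,z_t-z^*\rangle$ to both sides and use (16). ∎

**Proof of Theorem 1.** We start with two observations. If $\{v_m\}$ is bounded, then so is $\{s_m\}$, by (ii) and (7), and then (8) gives

$$v_{m+1}-s_m\to0. \tag{17}$$

Also, by Lemmas 1 and 3, along any subsequence,

$$\delta_m\to0\ \text{ and }\ s_m\rightharpoonup x\quad\Longrightarrow\quad x\in\mathcal Z. \tag{18}$$

The integers $\sigma_m$ are nondecreasing, so there are two cases.

**Case I: $\sigma_m=\sigma$ for all large $m$.** Then $\beta_m=\sigma\xi_m$ for large $m$. The mapping $F=I-\Psi+\sigma K$ is Lipschitz and $(1-\tau)$-strongly monotone. Hence there is a unique $z\in\mathcal Z$ such that

$$\langle Fz,x-z\rangle\ge0\qquad\forall x\in\mathcal Z. \tag{19}$$

Apply Lemma 5 with this $z$. By (13) and (14), $a_{m+1}\le(1-\omega\xi_m)a_m+C\xi_m$ for large $m$, so $\{v_m\}$ is bounded. Using (17) and the inequality $\langle\Delta s_m,\Delta s_m-\Delta z\rangle\ge\langle Kz,s_m-z\rangle$, we obtain

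$$b_m\le-2\langle Fz,s_m-z\rangle-(1-\xi_m)\frac{c_0\delta_m^2}{\xi_m}+o(1). \tag{20}$$

Suppose that $b_m\ge b>0$ along a subsequence. Along it, (20) gives $\delta_m^2=O(\xi_m)$, and we may assume that $s_m\rightharpoonup x$. Then $x\in\mathcal Z$ by (18), and (19) and (20) give $b\le-2\langle Fz,x-z\rangle\le0$. This contradiction shows that $\limsup b_m\le0$. By Lemma 2, $v_m\to z$.

Consequently $s_m\to z$ and $G_m/\Lambda_m\to\|\Delta z\|^2$. Since $\sigma_m$ is eventually constant, (9) gives $G_m\le\kappa^2\hat G_m$ for large $m$. Lemma 4 now yields $\|\Delta z\|\le\kappa d$, so $z$ is $\kappa$-optimal.

If (H1) holds or $\kappa=1$, then $\kappa d=d$ and $z\in\mathcal Z_*$. For $x\in\mathcal Z_*$ we then have $\Delta x=\Delta z$, so (19) reduces to $\langle z-\Psi z,x-z\rangle\ge0$. Therefore $z=z^*$.

**Case II: $\sigma_m\to\infty$.** Then $\xi_m/\beta_m\to0$. We first show that (H2) fails. For any $z\in\mathcal Z$ and large $m$, (13) and (14) give

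$$(1-\xi_m)(1-2\beta_m)\beta_m\|\Delta s_m\|^2\le a_m-a_{m+1}+\beta_m\|\Delta z\|^2+C\xi_m .$$

Sum, use (10), and take the infimum over $z$. The result is $\limsup G_m/\Lambda_m\le d^2$. On the other hand, $G_m>\kappa^2\hat G_m$ for infinitely many $m$. Lemma 4 therefore gives $\kappa\underline d\le d$.

Hence (H1) or (H3) holds, and $z^*$ is defined. We prove that $v_m\to z^*$. Apply Lemma 5 with $z=z^*$ and put $h=Kz^*$. We claim that, for large $m$,

$$-2\beta_m\langle h,s_m-z^*\rangle\le\tfrac12W_m(z^*)+o(\xi_m)(1+a_m). \tag{21}$$

Under (H1), $h=0$ and (21) is clear. Under (H3), use Lemma 6 with $y=y_m$, $r=r_m$ and $t=t_m:=\xi_m^{1/4}$. For large $m$ we have $\|y_m-z^*\|\le2+a_m+\delta_m$, and Lemma 3 gives $\|s_m-y_m\|+\|r_m\|\le C\delta_m$. Thus

$$-2\beta_m\langle h,s_m-z^*\rangle\le\frac{2\beta_m}{t_m}\langle r_m,y_m-z^*\rangle+C\frac{\beta_m}{t_m}\delta_m+C\beta_mt_m^\nu(1+a_m).$$

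The bound $\beta_m\le(1+|\ln\xi_m|)\xi_m$ shows that

$$\beta_m/t_m\to0,\qquad\beta_m^2/t_m^2=o(\xi_m),\qquad\beta_mt_m^\nu=o(\xi_m).$$

So the first term on the right is eventually at most $\lambda_m\langle r_m,y_m-z^*\rangle$. By Young's inequality, the second is at most $\frac{c_0}2\delta_m^2+o(\xi_m)$. This proves (21).

Next,

$$\langle\Delta s_m,\Delta s_m-\Delta z^*\rangle=\|\Delta s_m-\Delta z^*\|^2+\langle h,s_m-z^*\rangle,$$

and $\beta_m\le1/4$ gives

$$2\beta_m^2\|\Delta s_m\|^2\le\beta_m\|\Delta s_m-\Delta z^*\|^2+4\beta_m^2d^2 .$$

Since $\beta_m^2=o(\xi_m)$, these relations and (21) yield

$$E_m\ge\frac{c_0}2\delta_m^2+\beta_m\|\Delta s_m-\Delta z^*\|^2-o(\xi_m)(1+a_m). \tag{22}$$

By (13) and (22), $a_{m+1}\le(1-\omega\xi_m/2)a_m+C\xi_m$ for large $m$. Hence $\{v_m\}$ is bounded. By (17) and (22),

$$b_m\le2\langle\Psi z^*-z^*,s_m-z^*\rangle-\frac{1-\xi_m}{\xi_m}\Big(\frac{c_0}2\delta_m^2+\beta_m\|\Delta s_m-\Delta z^*\|^2\Big)+o(1).$$

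Suppose that $b_m\ge b>0$ along a subsequence. Along it, $\delta_m\to0$ and, because $\beta_m/\xi_m\to\infty$, also $\Delta s_m\to\Delta z^*$. We may assume that $s_m\rightharpoonup x$. Then $x\in\mathcal Z$ by (18) and $\Delta x=\Delta z^*$, so $x\in\mathcal Z_*$. Since $z^*=P_{\mathcal Z_*}\Psi z^*$, we get

$$b\le2\langle\Psi z^*-z^*,x-z^*\rangle\le0,$$

a contradiction. Hence $\limsup b_m\le0$, and Lemma 2 gives $v_m\to z^*$. This pair is $\kappa$-optimal, and it equals $(g^*,g^*)$ under (H1). ∎

We now show that the restrictions in Theorem 1 are not peculiar to (8). A *deterministic method* knows $\mathcal D$, $\mathcal T$, $\mathcal P$ and $\psi$ completely. At each step it chooses a query $(x,\lambda)\in\mathcal H\times(0,\infty)$, receives the answer $J_\lambda^{\mathcal Q}x$, and outputs a pair in $\mathcal X$. Queries and outputs may be arbitrary functions of the answers received so far. Scheme (8), with deterministically chosen parameters, is such a method.

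**Theorem 2.** *Let $\mathcal H=\mathbb R^3$ and $\mathcal T=\mathcal P=0$. Consider the problems with $\mathcal Q=\partial f$, where $f:\mathbb R^3\to\mathbb R$ is convex and has a minimizer.*

- (a) *Let $\kappa\ge1$ and $\mathcal D=\mathbb R^2\times\{0\}$. Suppose that the outputs of a deterministic method converge to a $\kappa$-optimal pair whenever $\mathcal Z_*\ne\emptyset$ and $0<d=\underline d$. Then its outputs are unbounded for some problem with $\mathcal Z_*\neq\emptyset$ and $0<d\le\kappa\underline d$. In particular, no deterministic method converges to a $\kappa$-optimal pair for all problems with $0<d\le\kappa\underline d$.*
- (b) *Let $\mathcal D=[-1,1]^2\times\{0\}$. No deterministic method converges to a best pair for all of these problems.*

Both parts rest on one construction. Write $x=(x_1,x_2,x_3)$. Let $\ell_1,\ell_2,\dots$ be convex functions on $\mathbb R^3$ that do not depend on $x_2$. Assume that $\sup_k\ell_k$ is finite everywhere and nonpositive at some point. For $n\in\{1,2,\dots,\infty\}$, let $\mathcal F_n$ be the family of functions

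$$f(x)=\max\Big\{\varphi(x_2),\ \sup_{k\le n}\alpha_k\ell_k(x)\Big\},$$

where $\alpha_k\in(0,1]$ and $\varphi:\mathbb R\to[0,\infty)$ is convex with a nonempty zero set contained in $[-1,1]$. For such $f$ we have $\min f=0$ and

$$\Gamma=\{x:\ \varphi(x_2)=0,\ \ell_k(x)\le0\text{ for all }k\le n\}.$$

**Lemma 7.** *Fix a deterministic method and sets $O_n\subset\mathcal X$. Suppose that, for each finite $n$ and each $f\in\mathcal F_n$, the outputs eventually lie in $O_n$. Then there are $f\in\mathcal F_\infty$ and $m_1<m_2<\cdots$ such that the output at step $m_n$ lies in $O_n$ for every $n$.*

**Proof.** The point $y=J_\lambda^{\partial f}x$ is the minimizer of $f+\|\cdot-x\|^2/(2\lambda)$. Hence, for convex $g$,

$$g\ge f\ \text{ and }\ g(y)=f(y)\quad\Longrightarrow\quad J_\lambda^{\partial g}x=y. \tag{23}$$

We answer the queries while increasing a current function $f$ and shrinking a current interval. We start with the interval $[-1,1]$ and the function $\max\{\operatorname{dist}(x_2,[-1,1]),\ell_1(x)\}$. Throughout, every answer $y$ given so far is correct for the current $f$ and satisfies $f(y)>0$. We use two moves, neither of which changes the value of $f$ at an earlier answer.

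*Move A: answering a query $(x,\lambda)$.* Choose a nondegenerate compact interval $I$ in the interior of the current interval, with $x_2\notin I$. Choose $\alpha\in(0,1]$ so small that $\lambda\alpha<\operatorname{dist}(x_2,I)$ and $\alpha\operatorname{dist}(y_2,I)\le f(y)$ for every earlier answer $y$. Replace $f$ by

$$p\mapsto\max\{f(p),\alpha\operatorname{dist}(p_2,I)\},$$

make $I$ the current interval, and answer $y=J_\lambda^{\partial f}x$.

Earlier answers remain correct by (23). Suppose that the new answer had $f(y)=0$. Then $y_2\in I$, and all older distance terms vanish near $y$. So $f$ is $\alpha$-Lipschitz in the second coordinate near $y$. Since $(x-y)/\lambda\in\partial f(y)$, this gives $|x_2-y_2|\le\lambda\alpha$, contrary to the choice of $\alpha$. Hence $f(y)>0$.

*Move B: adding $\ell_{n+1}$.* Replace $f$ by $\max\{f,\alpha_{n+1}\ell_{n+1}\}$, where $\alpha_{n+1}\in(0,1]$ is so small that $\alpha_{n+1}\ell_{n+1}(y)\le f(y)$ at each of the finitely many earlier answers.

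Suppose that $\ell_1,\dots,\ell_n$ have been added and $m_{n-1}$ queries have been answered, with $m_0=0$. If we used only Move A from now on, the current functions would increase to a member of $\mathcal F_n$. Indeed, the distance terms are at most $|p_2|+1$, and the nested intervals have a common point. By (23), all answers would be correct for this limit function. Thus the output lies in $O_n$ at some step $m_n>m_{n-1}$.

We use Move A up to that step, apply Move B once, and repeat. The current functions increase to some $f\in\mathcal F_\infty$, and by (23) all answers are correct for $f$. ∎

**Proof of Theorem 2.** In both parts, $\mathrm{VI}(\mathcal D,\mathcal T)=\mathcal D$.

(a) Put $d_k=k/(k+1)$ and

$$\ell_k(x)=\max\Big\{d_k-x_3,\ \kappa-x_3-\frac{x_1}{(k+1)^2}\Big\}.$$

These functions have a finite supremum and are nonpositive at $(0,0,\kappa)$. Let $f\in\mathcal F_n$. If $n$ is finite, then $d=d_n$, attained for large $x_1$. If $n=\infty$, then $d=\kappa$, attained for $x_1\ge0$.

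We claim that $\underline d\ge d_k$ for every finite $k\le n$. By (6), there are points $p^j$ and subgradients $g^j\in\partial f(p^j)$ with $g^j\to0$ and $\limsup_j|p^j_3|\le\underline d$. Fix a zero $\bar t$ of $\varphi$ and put

$$\bar p^j=(\max\{p_1^j,0\},\bar t,\kappa)\in\Gamma.$$

The function $\varphi$ grows at least linearly at infinity, since it is convex and nonnegative with a nonempty bounded zero set. Also $f(p)\ge\alpha_1(\kappa-p_3-p_1/4)$, and $\{p_3^j\}$ is bounded. Therefore $\|p^j-\bar p^j\|\le C(1+f(p^j))$. By convexity,

$$f(p^j)\le\langle g^j,p^j-\bar p^j\rangle\le C\|g^j\|\big(1+f(p^j)\big),$$

so $f(p^j)\to0$. As $f(p^j)\ge\alpha_k(d_k-p^j_3)$, the claim follows.

Thus $0<d=\underline d$ for finite $n$. For $n=\infty$ we have $\underline d\ge1$, and hence $0<d\le\kappa\underline d$.

Let $n$ be finite and let $(a,b)$ be $\kappa$-optimal. Then $b_3\le\kappa d_n$ and $\ell_n(b)\le0$, so

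$$b_1\ge(n+1)^2(\kappa-b_3)\ge n+1.$$

The outputs therefore eventually lie in $O_n=\{(a,b):b_1>n\}$. Lemma 7 provides $f\in\mathcal F_\infty$ for which they are unbounded.

(b) Put $\chi_k(t)=2-4^{-k}\big(2+(-1)^kt\big)$ and

$$\ell_k(x)=\max\{|x_1|-1,\ \chi_k(x_1)-x_3\}.$$

These functions have a finite supremum and are nonpositive at $(0,0,2)$. On $[-1,1]$ we have $0<\chi_k<\chi_{k+1}$. For finite $n$ and $f\in\mathcal F_n$, it follows that

$$\Gamma=\{x:\ |x_1|\le1,\ \varphi(x_2)=0,\ x_3\ge\chi_n(x_1)\}.$$

Each $b\in\Gamma$ has $\operatorname{dist}(b,\mathcal D)=b_3$, so every best pair $(a,b)$ has $b_1=(-1)^n$. If a method always converged to a best pair, Lemma 7 would apply with $O_n=\{(a,b):(-1)^nb_1>1/2\}$. It would give a problem on which the outputs do not converge, a contradiction. ∎

## 4. Consequences

In this section the operators and parameters are as in Theorem 1, but no solvability is assumed unless stated. We first treat a class of problems in which (H1) or (H2) holds as soon as (2) is solvable.

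**Corollary 1.** *Let $\kappa>1$. Suppose that $\mathcal D$ is bounded or, more generally, that $0$ is an interior point of the range of $\mathcal T+N_{\mathcal D}$.*

- (a) *If $\Gamma\ne\emptyset$, then $\{v_m\}$ converges strongly to a $\kappa$-optimal pair. Its two components coincide if and only if $\mathcal J\ne\emptyset$, and then both equal $g^*$.*
- (b) *If $\Gamma=\emptyset$, then $\{v_m\}$ is unbounded.*

**Proof.** If $\mathcal D$ is bounded, then $\mathcal T+N_{\mathcal D}$ is surjective by Lemma 1. In either case $\mathrm{VI}(\mathcal D,\mathcal T)\ne\emptyset$.

(a) Choose $p_j\in\mathcal X$ and $q_j\in\mathcal Ap_j$ with $q_j\to0$ and $\|\Delta p_j\|\to\underline d$. By Lemma 1(4), $\{p_j'\}$ is bounded, and hence so is $\{p_j\}$. A weak cluster point $x$ lies in $\mathcal Z$ and satisfies $\|\Delta x\|\le\underline d$. Thus $d=\underline d$, and this distance is attained. If $d=0$, then (H1) holds. If $d>0$, then (H2) holds. Theorem 1 gives the assertion.

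(b) Suppose that $\{v_m\}$ is bounded. Since $\|\beta_mK\|\le1/2$ and $\xi_m\to0$, scheme (8) shows that $\{s_m\}$ is bounded and $w_{m+1}-s_m\to0$. By Lemma 3, $(1-\sqrt{1-c_0})\delta_m\le\|w_m-s_m\|$ for large $m$, so $\{y_m\}$ is bounded too. Let $x$ be a weak cluster point of the means

$$\sum_{k\le m}\lambda_ky_k\Big/\sum_{k\le m}\lambda_k.$$

For any $z$ and $q\in\mathcal Az$, inequality (7) and monotonicity give

$$2\lambda_m\langle q,y_m-z\rangle\le\|w_m-z\|^2-\|w_{m+1}-z\|^2+o(1).$$

Sum and divide by $\sum_{k\le m}\lambda_k\ge m\lambda_\infty$ to get $\langle q,x-z\rangle\le0$. By maximality, $0\in\mathcal Ax$. Hence $\Gamma\ne\emptyset$. ∎

By Theorem 2(b), Corollary 1(a) fails for $\kappa=1$, whichever deterministic method is used. For semialgebraic data, however, an exact best pair is found.

**Corollary 2.** *Let $\mathcal H=\mathbb R^N$ and $\kappa=1$. Suppose that $\mathcal D$ and the graphs of $\mathcal T$, $\mathcal P$ and $\mathcal Q$ are semialgebraic. If a best pair exists, then $v_m\to z^*$.*

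**Proof.** The set

$$S=\{(y,r):r\in\mathcal Ay,\ \|y-z^*\|\le1,\ \|r\|\le1\}$$

is compact and semialgebraic. Łojasiewicz's inequality [28, Corollary 2.6.7] states that if $f$ and $g$ are continuous semialgebraic functions on such a set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^j\le C|f|$ for some integer $j\ge1$. Taking $f=\|r\|$ and $g=\operatorname{dist}(y,\mathcal Z)$ gives (H3) with $\nu=1/j$. ∎

## 5. Numerical Examples

Both examples can be checked by hand. We take $\mathcal H=\mathbb R$ and $\theta_m=0$.

**Example 1.** Let $\mathcal D=\mathbb R$, $\mathcal Tx=x-1$, $\mathcal P=0$, $\mathcal Qx=\{x+1\}$ and $\psi=0$. The solution sets are $\{1\}$ and $\{-1\}$. With $\lambda_m=1/2$, scheme (3) becomes

$$z_m=\frac{v_m+1}2,\qquad y_m=\frac{v_m}3,\qquad v_{m+1}=\frac{(1-\xi_m)v_m}3.$$

These sequences tend to $1/2$, $0$ and $0$, and none of the limits solves either problem. Here $\operatorname{dist}(y,\mathcal Z)=\|r\|$ for $r\in\mathcal Ay$. So (H3) holds, and scheme (8) converges to $(1,-1)$.

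**Example 2.** Let $\mathcal D=[1,3]$, $\mathcal T=\mathcal P=0$, $\mathcal Q=N_{(-\infty,0]}$ and $\psi\equiv3$. The best pair is $(1,0)$, and the viscosity term pulls away from it. Take $\kappa=1$, $\xi_m=1/(m+7)$, $v_1=(3,0)$ and $\hat v_1=(1,0)$. Then $\hat s_m=(1,0)$, $\sigma_m=m$, $y_m''=0$ and

$$y'_{m+1}=\max\{1,\ 3\xi_m+(1-\xi_m)(1-\beta_m)y_m'\}.$$

**Table 1.** The first iterates in Example 2, with $y_m'$ rounded to four decimals.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\beta_m$ | 1/8 | 2/9 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| $y_m'$ | 3.0000 | 2.6719 | 2.1806 | 1.7719 | 1.4808 | 1.2681 | 1.1087 |

The next step gives $y_8'=1$. For $m\ge8$ we have $\beta_m\ge3\xi_m$, so $y_m=(1,0)$ from then on, and $v_m\to(1,0)$.

## 6. Conclusions

For monotone Lipschitz $\mathcal T$ and $\mathcal P$ and maximal monotone $\mathcal Q$, scheme (8) finds the common solution of [7] whenever one exists. If the two problems are only separately solvable, it converges strongly to a $\kappa$-optimal pair under (H2) or (H3). For bounded $\mathcal D$ and $\kappa>1$, it converges exactly when the inclusion is solvable. No deterministic method can replace the strict inequality in (H2) by a non-strict one, or find best pairs for all such problems with compact $\mathcal D$. We have not proved a rate of convergence, and Theorem 2 does not cover randomized methods.
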